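\documentclass[10pt, conference]{IEEEtran}

\usepackage{amsmath, amsthm, amssymb}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Definition}[Lemma]{Definition}

\newcommand{\row}{\mathrm{row}}
\newcommand{\str}{\mathrm{str}}
\newcommand{\dgr}{\mathrm{degree}}
\newcommand{\mixed}{\mathrm{mixed}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the worst-case performance of the row constraints
in conflict graphs: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The row constraints are a local test for whether a wireless network can meet
the bandwidth demands of its links. Ganesan showed that, when interference is
described by a conflict graph with at least one edge, the worst-case factor
lost by this test is the induced star number of the graph. We give a shorter
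proof, in which one use of convexity yields the upper and lower bounds
together. It needs no analysis of a schedule and no limiting family of
demands. The same method gives an exact formula for the worst-case performance
of the mixed row and degree condition on every conflict graph with at least
one edge. Ganesan's bounds for that condition follow, as does his formula for
graphs whose neighborhoods are disjoint unions of cliques.
\end{abstract}

\section{Introduction}

A voice or video connection is useful only if the network can sustain its data
rate. Before accepting such a connection, a network must therefore check that
the new demand fits alongside the existing ones. This is the task of
\emph{admission control}. In a wireless network the check is complicated by
interference, since nearby links have to take turns on the medium. It is also
desirable that each link carry out its part of the check by consulting only
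the links that compete with it.

The competition is recorded in a \emph{conflict graph}, which has a vertex for
each link and an edge for each pair of links that cannot transmit together. A
local test that never accepts an infeasible set of demands will usually reject
some feasible ones. Its worst-case performance is the factor by which it must
be relaxed before it accepts all of them. The main theorem of Ganesan
\cite[Thm.~3]{G09} identifies this factor for the test known as the row
constraints. Our purpose is to simplify its proof.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:prior} reviews
the earlier proofs. The main theorem is proved in Section~\ref{sec:row}.
Section~\ref{sec:mixed} carries the method over to the degree and mixed
conditions, and Section~\ref{sec:examples} illustrates the results for primary
interference.

\subsection{Model and problem formulation}
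\label{sec:model}

The conflict graph $G_C=(L,L')$ is a finite simple graph on a nonempty set $L$
of links. A \emph{demand vector} $\tau:L\to\mathbb{R}_{\ge0}$ gives the length
of time for which each link must be active. A \emph{schedule} allots a time
$t(J)\ge0$ to each independent set $J$ of $G_C$, the empty set included. We
call $\tau$ \emph{feasible within duration $T$} if some schedule has
\[
\sum_J t(J)\le T,\qquad
\sum_{J\ni\ell}t(J)\ge\tau(\ell)\quad(\ell\in L).
\]

Write $\one_J$ for the characteristic vector of $J$. The \emph{independent set
polytope} is
\[
P_I:=\operatorname{conv}\{\one_J: J\text{ is independent in }G_C\}.
\]
Its points are the demand vectors feasible within duration~1. Indeed, the
coefficients of a convex combination form a schedule. Conversely, a schedule
of duration at most 1 that satisfies $\tau$ expresses $\tau$ as such a
combination if we switch each link off once its demand is met and allot the
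unused time to the empty set.

If $P$ is the set of demand vectors accepted by a test when $T=1$, the
\emph{worst-case performance} of the test is
\begin{equation}
\label{eq:beta}
\inf\{\beta\ge1: P_I\subseteq\beta P\}.
\end{equation}

\bigskip\noindent\textbf{Notation.}
The set of neighbors of $\ell$ in $G_C$ is $\Gamma(\ell)$, and
$\Gamma[\ell]:=\Gamma(\ell)\cup\{\ell\}$. We put $d(\ell):=|\Gamma(\ell)|$ and
$\Delta(G_C):=\max_\ell d(\ell)$. The largest size of an independent subset of
$\Gamma(\ell)$ is denoted by $a(\ell)$. For $W\subseteq L$, the total demand
of the links in $W$ is $\tau(W)$.

\subsection{Prior work and our contributions}
\label{sec:prior}

The sufficiency of the row constraints is due to Hamdaoui and Ramanathan
\cite{HR05} and to Gupta, Musacchio and Walrand \cite{GMW07}. The degree and
mixed conditions come from \cite{HR05}. Ganesan \cite{G09} stated that the
worst-case performance $\beta_{\row}$ of the row constraints equals the
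induced star number $\sigma$. Under the name \emph{interference degree}, this
parameter also governs the throughput of maximal scheduling, as shown by
Chaporkar et al.\ \cite{CKLS08}.

Proofs that $\beta_{\row}=\sigma$ appear in \cite[Thm.~3]{G10} and
\cite[Thm.~3]{G11}. Both have three steps. For the lower bound, they place
demand $\varepsilon$ at the center of an induced star and $1-\varepsilon$ at
its leaves, and let $\varepsilon\to0$. For the upper bound, they examine a
schedule of duration~1 during the time when a link $\ell$ is idle, obtaining
\begin{equation}
\label{eq:old}
\tau(\Gamma(\ell))\le\sigma\,(1-\tau(\ell)).
\end{equation}
Finally, they add $\tau(\ell)$ to both sides and bound the result by $\sigma$.

We replace these steps by a single equivalence: the scaled row constraints
hold on all of $P_I$ exactly when they hold at the vectors $\one_J$, and there
they reduce to the definition of $\sigma$. The earlier proofs are already
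short, so the saving in length is modest. The gain is that the two bounds no
longer need separate arguments, and that no estimate or limit remains.

Testing a convex hull on its generators is a standard device, and we claim no
priority for it. The closest viewpoint we know in this setting is in Ganesan's
extension of the theorem to hypergraphs \cite[Thm.~8]{G19}, as presented in
\cite[Sec.~2.2]{G27}. There the interference degree is described as the
largest contribution of one independent set to one row, and the worst case is
noted to be attained. Our step-by-step comparison is with the two proofs for
graphs; we have not made one with the proofs of this more general theorem.

The method also gives the other performance results of
\cite[Secs.~II and III]{G09}. For the mixed condition it gives more. Ganesan
obtained general bounds \cite[Thm.~9]{G09}, and an exact value when every
neighborhood is a disjoint union of cliques \cite[Thm.~10]{G09}.
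Theorem~\ref{thm:mixed} below gives the exact value for every conflict graph
with an edge. We have not seen it stated in this generality.

\section{Row constraints}
\label{sec:row}

The \emph{row constraints} for duration $T$ are the inequalities
$\tau(\Gamma[\ell])\le T$, one for each link $\ell$. For completeness we
recall the usual greedy proof that they are sufficient. The proof of the main
theorem does not depend on it.

\begin{Proposition}[\cite{HR05,GMW07}]
\label{prop:greedy}
A demand vector that satisfies the row constraints for duration $T$ is
feasible within duration $T$.
\end{Proposition}

\begin{proof}
Take the links in any order, and give each link $\ell$ a finite union of
half-open intervals in $[0,T)$ of total length $\tau(\ell)$. The earlier
neighbors of $\ell$ occupy length at most
$\tau(\Gamma(\ell))\le T-\tau(\ell)$, so their intervals can be avoided. The
links active at any instant then form an independent set.
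\end{proof}

\subsection{Row constraint polytope and induced star number}

Let
\[
P_{\row}:=\{\tau\ge0:\tau(\Gamma[\ell])\le1\text{ for all }\ell\in L\},
\]
and let $\beta_{\row}$ be the value of (\ref{eq:beta}) for $P=P_{\row}$.

\begin{Definition}[\cite{G09}]
The \emph{induced star number} of $G_C$ is
$\sigma(G_C):=\max_{\ell\in L}a(\ell)$.
\end{Definition}

\begin{Theorem}[Ganesan]
\label{thm:row}
For $\beta\ge1$, we have $P_I\subseteq\beta P_{\row}$ if and only if
$\sigma(G_C)\le\beta$. Consequently $\beta_{\row}=\sigma(G_C)$ if $G_C$ has an
edge, and $\beta_{\row}=1$ otherwise.
\end{Theorem}

\begin{proof}
Being convex, $\beta P_{\row}$ contains $P_I$ if and only if it contains
$\one_J$ for every independent set $J$, that is, if and only if
\[
|J\cap\Gamma[\ell]|\le\beta
\quad\text{for all $\ell$ and all independent $J$.}
\]
As $J$ varies, the sets $J\cap\Gamma[\ell]$ are precisely $\{\ell\}$ and the
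independent subsets of $\Gamma(\ell)$. Since $\beta\ge1$, the condition
therefore says that $a(\ell)\le\beta$ for all $\ell$.
\end{proof}

The edgeless case has to be stated separately because there $\sigma(G_C)=0$,
while (\ref{eq:beta}) is always at least 1. This exception is left implicit in
\cite{G09} and made explicit in \cite{G27}. In every other case, unit demands
on the leaves of a largest induced star, with zero demand elsewhere, attain
the worst case.

\subsection{A strengthening of the row constraints}

Suppose $G_C$ has no isolated vertex, and allow each link to disregard its
least demanding neighbor. The accepted set $P_{\str}$ then consists of the
vectors $\tau\ge0$ with
\[
\tau(\Gamma[\ell])-\min_{k\in\Gamma(\ell)}\tau(k)\le1
\quad(\ell\in L).
\]
According to \cite[Prop.~5]{G09}, this test is still sufficient when $G_C$ is
connected and is neither complete nor an odd cycle. We neither use nor reprove
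that assertion. We compute only the value $\beta_{\str}$ of (\ref{eq:beta})
for $P=P_{\str}$, which was found in \cite[Prop.~5]{G11} with the help of two
limiting families of demands.

\begin{Proposition}
Let $G_C$ be connected and not complete, and write $\sigma=\sigma(G_C)$. Then
\[
\beta_{\str}=\max_{\ell\in L}\,\min\{a(\ell),\,d(\ell)-1\}.
\]
This equals $\sigma$ if some link has $a(\ell)=\sigma<d(\ell)$, and it equals
$\sigma-1$ otherwise.
\end{Proposition}

\begin{proof}
The second assertion follows from $a(\ell)\le d(\ell)$. Since $G_C$ contains
an induced path on three vertices, $\sigma\ge2$, so the displayed maximum is
at least 1.

The constraint for $\ell$ is equivalent to the linear inequalities
$\tau(\Gamma[\ell]\setminus\{k\})\le1$ for $k\in\Gamma(\ell)$. Thus, as in
Theorem~\ref{thm:row}, for $\beta\ge1$ we have $P_I\subseteq\beta P_{\str}$ if
and only if every independent \emph{proper} subset of every $\Gamma(\ell)$ has
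size at most $\beta$. The largest such subset of $\Gamma(\ell)$ has size
$\min\{a(\ell),d(\ell)-1\}$.
\end{proof}

\section{Degree and mixed conditions}
\label{sec:mixed}

The \emph{degree condition} asks that $(d(\ell)+1)\tau(\ell)\le T$ at every
link. The \emph{mixed condition} lets each link choose between this inequality
and its row constraint. In other words, it asks that $m_\ell(\tau)\le T$ for
all $\ell$, where
\[
m_\ell(\tau):=\min\{\tau(\Gamma[\ell]),\ (d(\ell)+1)\tau(\ell)\}.
\]
Sufficiency follows from the known device of sorting the links by demand (see
\cite[Prop.~6]{G11}).

\begin{Proposition}[\cite{HR05}]
A demand vector that satisfies the mixed condition for duration $T$, and in
particular one that satisfies the degree condition, is feasible within
duration $T$.
\end{Proposition}

\begin{proof}
Run the procedure of Proposition~\ref{prop:greedy} in order of nondecreasing
demand. The earlier neighbors of $\ell$ occupy length at most
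\[
\min\{\tau(\Gamma(\ell)),\,d(\ell)\tau(\ell)\}=m_\ell(\tau)-\tau(\ell),
\]
which is again at most $T-\tau(\ell)$.
\end{proof}

Let $\beta_{\dgr}$ and $\beta_{\mixed}$ be the values of (\ref{eq:beta}) for
these two tests. The left-hand sides of their constraints are positively
homogeneous in $\tau$. Hence each value is the largest left-hand side that
occurs on $P_I$, provided this is at least 1. Every coordinate $\tau(\ell)$
has maximum 1 on $P_I$, so we recover at once the equality
$\beta_{\dgr}=\Delta(G_C)+1$ of \cite[Lemma~7]{G09}.

The set accepted by the mixed condition need not be convex, so testing it at
the vectors $\one_J$ is not enough. However, a minimum of two linear functions
is at most any weighted average of them, and the average can be tested at
these vectors.

\begin{Theorem}
\label{thm:mixed}
For every conflict graph with at least one edge,
\[
\beta_{\mixed}=\max_{\ell:\,d(\ell)\ge1}\
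\frac{a(\ell)\,(d(\ell)+1)}{a(\ell)+d(\ell)}.
\]
\end{Theorem}

\begin{proof}
Fix a link $\ell$ with $d:=d(\ell)\ge1$, and put $a:=a(\ell)\ge1$. Averaging
the two terms in $m_\ell(\tau)$ with weights proportional to $d+1$ and $a-1$
gives
\[
m_\ell(\tau)\le\frac{d+1}{a+d}\,
\bigl[a\,\tau(\ell)+\tau(\Gamma(\ell))\bigr].
\]
At $\tau=\one_J$, with $J$ independent, the bracket equals $a$ if $\ell\in J$,
and it equals $|J\cap\Gamma(\ell)|\le a$ otherwise. By linearity it is at most
$a$ throughout $P_I$, so $m_\ell\le a(d+1)/(a+d)$ on $P_I$.

If $S$ is an independent subset of $\Gamma(\ell)$ of size $a$, then at the
point
\[
\tau=\frac{a\,\one_{\{\ell\}}+d\,\one_S}{a+d}\in P_I
\]
both terms in $m_\ell(\tau)$ equal $a(d+1)/(a+d)$. This number is therefore
the maximum of $m_\ell$ on $P_I$, and it is at least 1. For an isolated link
the maximum of $m_\ell$ is 1, so such links can be omitted.
\end{proof}

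Both of Ganesan's theorems on the mixed condition can be read off from this
formula.

\begin{Corollary}[{\cite[Thms.~9 and 10]{G09}}]
Suppose $G_C$ has an edge, and write $\sigma=\sigma(G_C)$.
\begin{enumerate}
\item[(i)] We have $(1+\sigma)/2\le\beta_{\mixed}\le\sigma$. For each value
$\sigma\ge1$, a star attains the lower bound and a sequence of graphs
approaches the upper bound.
\item[(ii)] If each $\Gamma(\ell)$ induces a disjoint union of $\eta_\ell$
nonempty complete graphs, then
\[
\beta_{\mixed}=\max_{\ell:\,d(\ell)\ge1}\
\frac{\eta_\ell\,(d(\ell)+1)}{\eta_\ell+d(\ell)}.
\]
\end{enumerate}
\end{Corollary}

\begin{proof}
For $d\ge a\ge1$, the number
\[
\frac{a(d+1)}{a+d}=a-\frac{a(a-1)}{a+d}
\]
lies between $(a+1)/2$ and $a$. Maximizing over the nonisolated links gives
the bounds in (i). Now join one vertex to all vertices of $s\ge1$ disjoint
copies of $K_n$. This vertex has $a=s$ and $d=sn$, and every other vertex has
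$a=1$. Thus $\sigma=s$ and $\beta_{\mixed}=s-(s-1)/(n+1)$. For $n=1$ the graph
is a star and the value is $(s+1)/2$; as $n\to\infty$ the value tends to $s$.
For (ii), note that $a(\ell)=\eta_\ell$.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Primary interference model}

Let the links be the edges of a simple network graph, with two links in
conflict exactly when they have a node in common. An independent set of
neighbors of the link $uv$ contains at most one link at $u$ and at most one at
$v$. Hence $a(\ell)\le2$ for all $\ell$, and Theorems~\ref{thm:row} and
\ref{thm:mixed} give
\[
\beta_{\row}\le2,\qquad
\beta_{\mixed}\le2-\frac{2}{\Delta(G_C)+2}
\]
whenever some pair of links is in conflict. The first bound is that of
\cite[Cor.~12]{G09}.

Both bounds are attained by the complete network on $n\ge4$ nodes. There every
link has $a(\ell)=2$ and $d(\ell)=2n-4$, so $\beta_{\row}=2$ and
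$\beta_{\mixed}=2-1/(n-1)$. Each neighborhood in this conflict graph consists
of two copies of $K_{n-2}$ joined by a perfect matching. It is connected but
not complete, so the example lies outside the scope of \cite[Thm.~10]{G09}.

\section{Concluding remarks}

For conflict graphs with an edge, the equality $\beta_{\row}=\sigma(G_C)$
follows directly from evaluating the row constraints on independent sets. One
further averaging step determines the worst-case performance of the mixed
condition on the same graphs. The clique constraints, also discussed in
\cite{G09}, are not treated here. Their analysis requires placing a scaled
polytope \emph{inside} $P_I$, and that inclusion cannot be checked at the
vectors $\one_J$.

\end{document}
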